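\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\fV}{\mathfrak V}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\cnt}{\mathrm{cnt}}
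\newcommand{\set}{\mathrm{set}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Short Proof of the Variance Separation\\in Continual Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual unlearning publishes a new model after each deletion request and
adds noise so that the published sequence resembles one obtained by
retraining. Kuang and Xia proved that, for Newton updates and at most $M$
deleted records, optimally calibrated random walk noise has worst-case variance
smaller than that of independent noise by a factor of order $M$. We give a
shorter, self-contained proof under the same assumptions and for the same
residual bounds. The central lower bound originally used an extremal deletion
set, spherical averaging, and a sorted path built in two cases. Here it follows
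from comparing two deletion paths whose gradient sums differ by a fixed vector.
The increment bounds follow from the product rule, and the probabilistic part
needs no uniform law of large numbers. The argument produces a single chain of
inequalities containing all the set-based variance comparisons. This chain also
gives the minimax results for fixed covariances, and shows that their
$(\log M)^2$ gap occurs whenever one record has a dominant gradient.
\end{abstract}

\section{Introduction}

A fitted model continues to reflect records that its owner has been asked to
erase. Refitting removes their effect but is costly when requests are frequent.
A Newton step from the original fit is cheap, but it leaves a residual that
can reveal how the model was produced. Noise hides the residual. When many
models are published, the noise must hide all their residuals jointly.

\citet{kx} compare two ways of doing so. Independent noise (IND) pays for the
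whole residual at every release. Random walk noise (RW) pays only for the
change in the residual. Their main theorem, Theorem~4.1, states that the
optimal worst-case variances of the two mechanisms differ by a factor of exact
order $M$, the deletion cap. It rests on their Theorems~3.4 and~3.6, which show
that the residual bounds are valid and that both mechanisms are certified.
We prove all three theorems from the assumptions.

The least routine part is the lower bound for IND when the residual bounds
depend on which records are deleted. One must find a deletion path along which
the sum $g_S$ of the deleted gradients stays large for a constant fraction of
$M$ releases, although later deletions may cancel earlier ones. We avoid
controlling this cancellation. Take a set $S$ of at most $\lceil M/2\rceil$
records with $g_S$ large, and delete any $\lfloor M/2\rfloor$ other records in
any order. Do this once starting from $\varnothing$ and once starting from $S$.
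At each stage the two gradient sums differ by $g_S$, so one of them has norm at
least $\|g_S\|/2$. One of the two paths is therefore large at half of the stages.

\subsection{Related work}

The model, the mechanisms, the bounds, and the results proved below are due to
\citet{kx}. Theirs is the only earlier proof that we know. Certified removal by
a Newton step goes back to \citet{guo}, and \citet{sekhari} study its
generalization error. \citet{koh} and \citet{rubinstein} bound the error of one
Newton step after a group of records is removed. For sequential requests,
\citet{shang} analyze repeated Newton updates in high dimensions, and
\citet{benarroch} give a certificate that accounts for noise added at earlier
requests.

Several tools are borrowed. The testing criterion is the Gaussian differential
privacy (GDP) of \citet{dong}. Its fully adaptive composition rule is due to
\citet{smith} and \citet{koskela}, and we verify the case that we need by a
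standard exponential martingale calculation. Averaging the Hessian along a
segment is classical in the analysis of Newton's method \citep{ortega}. For
fixed covariances, we use the square root of the summation matrix
\citep{bennett,fichtenberger} and the method of testing triangular truncation
against a Hilbert matrix \citep{kwapien}.

We also retain some elementary steps of \citet{kx}, with proofs. These are the
moment envelope, the perturbation bounds for minimizers and inverse Hessians,
the telescoping upper bound for set-based increments, the Cauchy--Schwarz
allocation, and the Cholesky reduction and test assignments for fixed
covariances.

\subsection{Contributions}

The proof differs from the original in the following ways.
\begin{enumerate}[label=(\arabic*)]
\item The two-path comparison replaces the construction of a bad path for IND.
It needs no extremal set, sorted deletion order, spherical average, or case
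distinction. It also removes the auxiliary conditions $M\ge2$ and $n\ge2M$ from
that step.

\item We write the residual as a product of three factors. One product rule
bounds both its increments and those of its set-based bound. The count-based
increment bound then telescopes up to a factor $1+o(1)$, so its worst path need
not be identified or evaluated.

\item The high-probability event uses the ordinary weak law for three averages.
This replaces the net argument for uniform convergence of the Hessian.

\item The $(\log M)^2$ gap follows from the same inequalities for any data with
a dominant gradient. This replaces the path-by-path evaluation of the increment
bounds for a specially designed loss.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:cert} states the
residual bounds and certificates, and Section~\ref{sec:eff} states the variance
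and covariance results. Statements in these two sections carry the same numbers
as their counterparts in \citet{kx}. Section~\ref{sec:disc} comments on scope.
The supplementary material defines the bounds and contains all proofs. The proof
of the main theorem is complete at the end of Section~\ref{pf:variance}.

\section{Continual unlearning}\label{sec:setup}

\subsection{Problem setup}

The data are $D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^p$. The dimension $p$,
the loss $\ell$, and the penalty $\mathcal P$ are fixed. Unmarked norms are
Euclidean or operator norms. Put $\ell_i(\beta)=\ell(y_i,x_i^\top\beta)$ and,
for $S\subseteq[n]$,
\[
L_S=\lambda\mathcal P+\sum_{i\notin S}\ell_i,\qquad
\hb_S=\arg\min L_S,\qquad \hb=\hb_\varnothing .
\]
With $g_i=\nabla\ell_i(\hb)$, $g_S=\sum_{i\in S}g_i$, and
$H_S=\nabla^2L_S(\hb)$, the Newton update and its residual are
\[
\tb_S=\hb+H_S^{-1}g_S,\qquad e_S=\tb_S-\hb_S .
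\]
Fix a cap $1\le M\le n$. The class $\cC$ of deletion paths consists of all
chains $\varnothing=S_0\subsetneq\dots\subsetneq S_T$ with $|S_T|\le M$. A
policy, possibly randomized, looks at the earlier sets and releases and either
selects the next set or stops.

\subsection{Transcript certification}

For two laws $\Pp_0,\Pp_1$, let $\mathcal T(\Pp_0,\Pp_1)(x)$ be the least type
II error of a level $x$ test of $\Pp_0$ against $\Pp_1$. For $\mu>0$, call them
a \emph{$\mu$-GDP pair} if
\[
\min\{\mathcal T(\Pp_0,\Pp_1),\mathcal T(\Pp_1,\Pp_0)\}
\ge\mathcal T\{N(0,1),N(\mu,1)\}.
\]
Unlearning publishes $Y_t=\tb_{S_t}+Z_t$, and retraining publishes
$Y_t=\hb_{S_t}+Z_t$. Both use the same rule for the noise $Z_t$, and each runs
the same policy on its own history. A mechanism is
\emph{$(\delta_n,\mu)$-Gaussian certifiable} if, for all $D$ in a set of
probability at least $1-\delta_n$ and all policies, the two conditional laws of
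$(Y_1,\dots,Y_T)$ given $D$ form a $\mu$-GDP pair.

\subsection{Gaussian release mechanisms}

Let $X_1,X_2,\dots$ be independent $N(0,I_p)$ vectors. The two noise rules are
\[
\text{IND: } Z_t=\tau_tX_t,\qquad
\text{RW: } Z_t=\sum_{s\le t}\sigma_sX_s,
\]
where the scales at time $t$ may depend on $D$, on $S_1,\dots,S_t$, and on
earlier releases. Given bounds $r_t\ge\|e_{S_t}\|$ and
$d_t\ge\|e_{S_t}-e_{S_{t-1}}\|$, their respective budget constraints are
\begin{equation}\label{eq:budget}
\sum_{t\le T}\frac{r_t^2}{\tau_t^2}\le\mu^2,\qquad
\sum_{t\le T}\frac{d_t^2}{\sigma_t^2}\le\mu^2
\end{equation}
on every history. We set $0/0=0$ throughout. The worst-case variances are
$V_\ind=\sup\max_t\tau_t^2$ and $V_\rw=\sup\sum_t\sigma_t^2$, with suprema over
all histories.

\section{Residual bounds and transcript certification}\label{sec:cert}

\subsection{Construction of residual bounds}

The next three assumptions are those of \citet{kx}. They are in force for the
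rest of the paper, together with the cap condition $M=o\{n/\polylog(n)\}$.

\begin{assumption}\label{a:loss}
Each $\ell(y,\cdot)$ is nonnegative and convex and has three derivatives. For
some $C,s>0$, none of $\ell$, $|\partial_z\ell|$, $|\partial_z^3\ell|$ exceeds
$C(1+|y|^s+|z|^s)$. The penalty $\mathcal P$ is strongly convex with two
derivatives, and $\lambda=\Theta(1)$.
\end{assumption}

\begin{assumption}\label{a:sample}
The records are i.i.d.\ copies of $(x,y)$. The vector $x$ is centered, its
covariance satisfies $\|\Gamma\|\le C_X$, and
$\|a^\top x\|_{\psi_2}\le K_{\mathrm{sg}}(a^\top\Gamma a)^{1/2}$ for all $a$,
with constants free of $n$. Also $\sup_n\E|y|^{2s}<\infty$, and
$n\Pp\{|y|>B_y(n)\}\to0$ for some $B_y(n)=O(\polylog(n))$.
\end{assumption}

\begin{assumption}\label{a:ident}
The risk $\E\ell_1(\beta)$ is minimized at a point $\beta_0$. On a fixed compact
convex neighborhood $\cN$ of $\beta_0$, we have $\E\nabla^2\ell_1\succeq c_0I_p$
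with $c_0>0$, and $\nabla^2\mathcal P$ is Lipschitz with constant
$C_{\mathrm{reg}}(n)=O(\polylog(n))$.
\end{assumption}

Supplementary Section~\ref{s:defs} recalls the count-based bounds
$r^\cnt,d^\cnt$ and the set-based bounds $r^\set,d^\set$.

\begin{theorem}\label{t:bounds}
There is an event $\cH_n$ of probability $1-\delta_n\to1$ on which, for all
$|S|\le M$ and all $A\subsetneq B$ with $|B|\le M$,
\[
\|e_S\|\le r^\set(S)\le r^\cnt(|S|),\qquad
\|e_B-e_A\|\le d^\set(A,B)\le d^\cnt(|A|,|B|).
\]
Moreover, $r^\cnt(m)=O\{m^2\polylog(n)/n^2\}$ and
$d^\cnt(k,m)=O\{(m^2-k^2)\polylog(n)/n^2\}$.
\end{theorem}

\subsection{GDP budget allocation}

For $a\in\{\cnt,\set\}$, let $r_t,d_t$ be the bounds of type $a$ along a path,
and put
\[
R^a=\max_{\cC}\sum_t r_t^2,\qquad D^a=\max_{\cC}\Bigl(\sum_t d_t\Bigr)^2 .
\]

\begin{proposition}\label{p:alloc}
Subject to \eqref{eq:budget}, the least worst-case variances are
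$V^a_\ind=R^a/\mu^2$ and $V^a_\rw=D^a/\mu^2$. They are attained by
\begin{equation}\label{eq:alloc}
\tau_t^2=R^a/\mu^2,\qquad \sigma_t^2=d_t\sqrt{D^a}/\mu^2 .
\end{equation}
\end{proposition}

\begin{theorem}\label{t:cert}
For either type of bound, \eqref{eq:alloc} makes IND and RW
$(\delta_n,\mu)$-Gaussian certifiable.
\end{theorem}

The quantity $D^\com$ of Supplementary Section~\ref{s:defs} is a substitute for
$D^\set$ that involves no search over deletion sets.

\begin{corollary}\label{c:com}
On $\cH_n$, we have $D^\set\le D^\com\le D^\cnt$. The variances
$\sigma_t^2=d^\set(S_{t-1},S_t)\sqrt{D^\com}/\mu^2$ make RW
$(\delta_n,\mu)$-Gaussian certifiable and never exceed the count-based ones on
the same path. Their worst-case total is
$V_\rw^\com=\sqrt{D^\set D^\com}/\mu^2$.
\end{corollary}

\section{Efficiency}\label{sec:eff}

\subsection{Variance efficiency}

Let $r_*=\max_{|S|\le M}r^\set(S)$, and let $W$ be the total of the $M$ largest
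norms $\|g_i\|$. The main theorem also involves three deterministic quantities
from Supplementary Section~\ref{s:bounds}: a scale $\alpha\ge0$, a constant
$\omega$, and a sequence $\eta\to0$.

\begin{theorem}\label{t:variance}
On $\cH_n$,
\begin{gather}
R^\cnt=r^\cnt(M)^2\sum_{m=1}^M(m/M)^4,\qquad
r^\cnt(M)\le\sqrt{D^\cnt}\le(1+\eta)\,r^\cnt(M),\label{eq:count}\\
\frac{\alpha W^2}{128p^2\omega}\le\sqrt{\frac{R^\set}{M}}\le r_*
\le\sqrt{D^\set}\le\sqrt{D^\com}\le(1+\eta)\,\alpha W^2 .\label{eq:chain}
\end{gather}
Consequently, uniformly over $D\in\cH_n$ with positive denominators,
\[
\frac{V_\rw^\com}{V_\ind^\cnt}\le\frac{V_\rw^\cnt}{V_\ind^\cnt}=\Theta(M^{-1}),
\qquad
\frac{V_\rw^\set}{V_\ind^\set}=\Theta(M^{-1}),\qquad
\frac{V_\rw^\com}{V_\rw^\set}=O(1).
\]
\end{theorem}

The two ends of \eqref{eq:chain} differ by a bounded factor, so all its terms
have the same order. The displays also contain the variances
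$V_{\mathrm{single}}=r^\cnt(M)^2/\mu^2$ and $r_*^2/\mu^2$ needed for a single
release. The next two statements can be read off from them.

\begin{corollary}\label{c:single}
If $V_{\mathrm{single}}>0$, then $V_\rw^\cnt/V_{\mathrm{single}}\to1$. If in
addition $M\to\infty$, then $V_\ind^\cnt/V_{\mathrm{single}}\sim M/5$.
\end{corollary}

\begin{remark}\label{r:single}
Each of $V_\rw^\set$, $V_\rw^\com$, and $V_\ind^\set/M$ is
$\Theta(r_*^2/\mu^2)$, uniformly on $\cH_n$.
\end{remark}

\subsection{Covariance optimality}\label{sec:cov}

In this subsection, path maxima are taken over the class $\cC_1$ of paths that
delete $M$ records one at a time. The noise $(Z_1,\dots,Z_M)$ is $N(0,\Sigma)$
for a matrix $\Sigma\succ0$ that depends only on $D$. A residual assignment is a
map $\zeta$ from sets of size at most $M$ to $\R^p$ with $\zeta(\varnothing)=0$.
It stands for the releases $\hb_{S_t}+\zeta(S_t)+Z_t$. For either type of bound,
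let $\cU_0$ contain the assignments with $\|\zeta(S)\|\le r(S)$ for all $S$. Let
$\cU_\Delta$ contain those with $\|\zeta(B)-\zeta(A)\|\le d(A,B)$ whenever $B$
adds one record to $A$. For a path $P$, stack $\zeta(S_1),\dots,\zeta(S_M)$ into
$u_\zeta(P)\in\R^{pM}$.

\begin{theorem}\label{t:cov}
Let $\cU$ be $\cU_0$, $\cU_\Delta$, or their intersection. The two transcript
laws form a $\mu$-GDP pair for all $\zeta\in\cU$ and all singleton deletion
policies exactly when
\begin{equation}\label{eq:feasible}
u_\zeta(P)^\top\Sigma^{-1}u_\zeta(P)\le\mu^2
\qquad(\zeta\in\cU,\ P\in\cC_1).
\end{equation}
\end{theorem}

Let $\fV_D(\cU)$ be the infimum of $\max_t\lambda_{\max}(\Sigma_{tt})$ subject
to \eqref{eq:feasible}, where $\Sigma_{tt}$ is the covariance of $Z_t$.

\begin{proposition}\label{p:cov}
Let $D\in\cH_n$. For both types of bound, $\fV_D(\cU_0)=R^a/\mu^2$, and IND
attains this value when it is positive.
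\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For count-based bounds, $\fV_D(\cU_\Delta)=D^\cnt/\mu^2$, and RW attains
this value when it is positive. Also
$V_\rw^\cnt=\{1+o(1)\}\fV_D(\cU_0\cap\cU_\Delta)$.
\item For set-based bounds and $\cU\in\{\cU_\Delta,\cU_0\cap\cU_\Delta\}$,
there is a constant $C_*$ such that
\[
V_\rw^\set/C_*\le\fV_D(\cU)\le(1+\log M)^2\,V_\rw^\set .
\]
If $M\to\infty$ and $D_n\in\cH_n$ satisfy $\alpha W>0$ and
$\max_i\|g_i\|/W\to1$, then $\fV_{D_n}(\cU)=\Theta(\log^2M)V_\rw^\set$ for both
classes. In some model satisfying the assumptions, such $D_n$ exist for all
large $n$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The factor $M$ has two sources. Increment bounds telescope, so RW costs about as
much as its worst single release. Gradient sums are additive, so one large
gradient sum forces order $M$ large residual bounds on some path, and IND pays
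for each. Sampling enters only through Lemma~\ref{l:event}. Thus
\eqref{eq:count} and \eqref{eq:chain} hold for any data and constants satisfying
\eqref{eq:regular}, including all data in the event used by \citet{kx}.

The dimension is fixed, and we have not optimized constants. Our upper bound on
$MD^\set/R^\set$ contains a factor $p^4$, where the spherical average in the
original proof gives order $p^2$. We have not revisited the consistency theorem
or the logistic regression formulas of \citet{kx}, which are applications of the
results above.

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

Section~\ref{s:bounds} specifies the constants and the bounds.
Section~\ref{s:proofs} gives the proofs.

\section{Residual and variance bounds}\label{s:bounds}

\subsection{Uniform event and localization}

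We suppress the dependence of the following constants on $n$. Our $b$ is the
$B_n$ of \citet{kx}, and $\operatorname{Lip}$ denotes a Lipschitz constant.

\begin{lemma}\label{l:event}
There are deterministic $G,b,C_\ell=O(\polylog(n))$, a constant $\omega$, a ball
$\cB$, and an event $\cH_n$ of probability tending to one with the following
property. Put $\kappa=c_0n/4$ and $C_L=nC_\ell+\lambda C_{\mathrm{reg}}(n)$.
On $\cH_n$, for all $i$ and all $|S|\le M$, the ball $\cB$ contains $\hb_S$, and
on this ball
\begin{equation}\label{eq:regular}
\begin{gathered}
\|\nabla\ell_i\|\le G,\qquad \|\nabla^2\ell_i\|\le b,\qquad
\operatorname{Lip}(\nabla^2\ell_i)\le C_\ell,\\
\operatorname{Lip}(\nabla^2L_S)\le C_L,\qquad
\nabla^2L_S\succeq\kappa I_p,\qquad \|H_\varnothing\|\le\omega\kappa .
\end{gathered}
\end{equation}
\end{lemma}

The cap condition is used only in the form $M(1+G+b)=o(n)$. Define
\[
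\alpha=\frac{C_L}{2\kappa^3},\qquad
\theta_q=\frac{C_\ell}{C_L}+\frac{b}{\kappa+qb},\qquad
\eta=M\Bigl(\frac{C_\ell}{C_L}+\frac{3b}{\kappa}\Bigr).
\]
Then $\alpha G^2=O\{\polylog(n)/n^2\}$, $\theta_q+2b/\kappa\le\eta/M$, and
$\eta\le M/n+3Mb/\kappa\to0$.

\subsection{Count-based and set-based bounds}\label{s:defs}

From now on, $A\subsetneq B$ have sizes $k<m\le M$, and $q=m-k$. Put
$\rho_S=\|g_S\|/\kappa$ and
\begin{align*}
\delta_{A,B}&=\kappa^{-1}\min\{qG,\ \|g_B-g_A\|+qb\rho_A\},\\
U_{A,B}&=\tfrac12\|H_B^{-1}\|
\{C_L(\rho_A+\rho_B)\delta_{A,B}+qC_\ell\rho_A^2\}
+\tfrac12C_L\rho_A^2\|H_B^{-1}-H_A^{-1}\|.
\end{align*}
The bounds of \citet{kx} are
\begin{align*}
r^\cnt(m)&=\alpha G^2m^2,&
d^\cnt(k,m)&=\alpha G^2q\,(k+m+\theta_qk^2),\\
r^\set(S)&=\tfrac12C_L\|H_S^{-1}\|\rho_S^2,&
d^\set(A,B)&=\min\{U_{A,B},\ r^\set(A)+r^\set(B)\},
\end{align*}
and their computable quantity is
$D^\com=\min\{D^\cnt,(1+\eta)^2\alpha^2W^4\}$. On $\cH_n$, convexity gives
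$\kappa I_p\preceq H_S\preceq H_\varnothing\preceq\omega\kappa I_p$, so
\begin{equation}\label{eq:rg}
\alpha\|g_S\|^2/\omega\le r^\set(S)\le\alpha\|g_S\|^2 .
\end{equation}

The next lemma places each increment bound between quantities that telescope.

\begin{lemma}\label{l:tele}
Let $w_S=\sum_{i\in S}\|g_i\|$ and $\Psi(S)=\alpha(w_S^2+\eta W^2|S|/M)$.
On $\cH_n$,
\begin{align}
r^\cnt(m)-r^\cnt(k)&\le d^\cnt(k,m)\le(1+\eta)\{r^\cnt(m)-r^\cnt(k)\},
\label{eq:telecnt}\\
|r^\set(B)-r^\set(A)|&\le d^\set(A,B)\le\Psi(B)-\Psi(A).\label{eq:teleset}
\end{align}
\end{lemma}

\section{Technical proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:event}}

\begin{proof}
Taylor expansion of $\partial_z\ell(y,z+1)$ at $z$ shows that $\partial_z^2\ell$
also obeys the growth bound of Assumption~\ref{a:loss}, with a larger constant.
Hence, on $\cN$, each of $\|\nabla\ell_i\|$, $\|\nabla^2\ell_i\|$, and
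$\operatorname{Lip}(\nabla^2\ell_i)$ is at most
\[
K_i=C'(1+|y_i|^s+\|x_i\|^s)(1+\|x_i\|^3).
\]
The two factors are bounded in $L^2$ and $L^4$, respectively, so $K_i$ is
bounded in $L^{4/3}$ uniformly in $n$. The weak law therefore applies to i.i.d.\
averages dominated by $K_i$. Dominated convergence gives
$\E\nabla\ell_i(\beta_0)=0$.

Let $\bar K=1+\sup_n\E K_1$. Let $\cB\subseteq\cN$ be a closed ball about
$\beta_0$ of fixed radius $0<\varrho\le c_0/(4\bar K)$. Define $\cH_n$ by the
conditions $\max_i\|x_i\|\le C''\sqrt{\log n}$, $\max_i|y_i|\le B_y(n)$, and
\begin{equation}\label{eq:event}
\frac1n\sum_iK_i\le\bar K,\qquad
\frac1n\sum_i\nabla^2\ell_i(\beta_0)\succeq\frac{3c_0}4I_p,\qquad
\Bigl\|\frac1n\sum_i\nabla\ell_i(\beta_0)\Bigr\|\le\frac{c_0\varrho}8 .
\end{equation}
For a large constant $C''$, a union bound and the weak law give
$\Pp(\cH_n)\to1$. The bounds on the two maxima make $\max_iK_i$
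polylogarithmic. This supplies $G$, $b$, $C_\ell$, and hence $C_L$.

For large $n$, all $|S|\le M$, and all $\beta\in\cB$, \eqref{eq:event} yields
\begin{gather*}
\nabla^2L_S(\beta)\succeq(\tfrac34c_0n-\bar K\varrho n-Mb)I_p\succeq\kappa I_p,\\
\|\nabla L_S(\beta_0)\|\le\kappa\varrho/2+MG+O(1)<\kappa\varrho .
\end{gather*}
Along every ray from $\beta_0$, the convex function $L_S$ thus has positive
slope at distance $\varrho$, so $\hb_S\in\cB$. Finally,
$\|H_\varnothing\|\le\bar Kn+o(n)\le\omega\kappa$ with $\omega=8\bar K/c_0$. For
the finitely many remaining $n$, take $\cH_n$ empty.
\end{proof}

In the rest of the supplement, $D\in\cH_n$.

\subsection{Proof of Theorem~\ref{t:bounds} and Lemma~\ref{l:tele}}

\begin{proof}
\textit{Three factors.} Put $v_S=\hb_S-\hb$ and
$E_S=\int_0^1\{\nabla^2L_S(\hb+uv_S)-H_S\}\,du$. Then
$(H_S+E_S)v_S=\nabla L_S(\hb_S)-\nabla L_S(\hb)=g_S$, so
\[
e_S=H_S^{-1}E_Sv_S .
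\]
Strong convexity on $\cB$ gives
\[
\kappa\|v_B-v_A\|\le\|\nabla L_B(\hb_A)\|
=\Bigl\|\sum_{i\in B\setminus A}\nabla\ell_i(\hb_A)\Bigr\|
\le\min\{qG,\ \|g_B-g_A\|+qb\|v_A\|\}.
\]
Using this first with $A=\varnothing$ and then in general proves the first line of
\begin{equation}\label{eq:factors}
\begin{aligned}
\|v_S\|&\le\rho_S,&\qquad \|v_B-v_A\|&\le\delta_{A,B},\\
\|E_S\|&\le\tfrac12C_L\rho_S,&
\|E_B-E_A\|&\le\tfrac12(C_L\delta_{A,B}+qC_\ell\rho_A).
\end{aligned}
\end{equation}
The second line follows from the Lipschitz bounds, since the integrand of
$E_B-E_A$ is
\[
\{\nabla^2L_B(\hb+uv_B)-\nabla^2L_B(\hb+uv_A)\}
-\sum_{i\in B\setminus A}\{\nabla^2\ell_i(\hb+uv_A)-\nabla^2\ell_i(\hb)\}.
\]

\textit{The product rule.} By \eqref{eq:factors} and \eqref{eq:rg},
$\|e_S\|\le r^\set(S)\le r^\cnt(|S|)$. Inserting \eqref{eq:factors} into
\[
e_B-e_A=H_B^{-1}E_B(v_B-v_A)+H_B^{-1}(E_B-E_A)v_A+(H_B^{-1}-H_A^{-1})E_Av_A
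\]
gives the bound $U_{A,B}$. Hence $\|e_B-e_A\|\le d^\set(A,B)$. The same
calculation applies to the three scalars $\|H_S^{-1}\|$, $C_L\rho_S/2$, and
$\rho_S$. They obey the same size and difference bounds, because
$|\rho_B-\rho_A|\le\|g_B-g_A\|/\kappa\le\delta_{A,B}$. Their product is
$r^\set(S)$, which proves the left inequality in \eqref{eq:teleset}.

\textit{Upper bounds on $U_{A,B}$.} Since
$\kappa I_p\preceq H_B\preceq H_A\preceq H_B+qbI_p$,
\[
0\preceq H_B^{-1}-H_A^{-1}\preceq H_B^{-1}-(H_B+qbI_p)^{-1}
\preceq\frac{qb}{\kappa(\kappa+qb)}I_p .
\]
Therefore
\[
U_{A,B}\le\alpha\kappa^2\{(\rho_A+\rho_B)\delta_{A,B}+q\theta_q\rho_A^2\}.
\]
Substituting $\kappa\rho_S\le G|S|$ and $\kappa\delta_{A,B}\le qG$ gives
$U_{A,B}\le d^\cnt(k,m)$. Substituting instead $\kappa\rho_S\le w_S\le W$ and
$\kappa\delta_{A,B}\le w_B-w_A+qbW/\kappa$ gives
\[
U_{A,B}\le\alpha\{w_B^2-w_A^2+qW^2(2b/\kappa+\theta_q)\}\le\Psi(B)-\Psi(A).
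\]
Finally, \eqref{eq:telecnt} holds because $q(k+m)=m^2-k^2$ and
$0\le\theta_qk^2\le\eta(k+m)$. The stated rates follow from \eqref{eq:telecnt}
and the order of $\alpha G^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:alloc}}

\begin{proof}
Under the respective constraints \eqref{eq:budget}, every history satisfies
$\sum r_t^2\le\mu^2\max\tau_t^2$ and, by Cauchy--Schwarz,
$(\sum d_t)^2\le\mu^2\sum\sigma_t^2$. Maximizing over paths gives the lower
bounds. Substitution shows that \eqref{eq:alloc} satisfies \eqref{eq:budget}
and attains them.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cert} and Corollary~\ref{c:com}}

We use the following case of fully adaptive composition.

\begin{lemma}\label{l:shift}
Let $X_0$ have the same law under $\Pp_0$ and $\Pp_1$. For $1\le t\le M$, let
$h_t$ be a function of $X_0,\dots,X_{t-1}$. Given these variables, let $X_t$ be
$N(0,I_p)$ under $\Pp_0$ and $N(h_t,I_p)$ under $\Pp_1$. If
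$\sum_t\|h_t\|^2\le\mu^2$ always, then the two laws of any function of
$(X_0,\dots,X_M)$ form a $\mu$-GDP pair.
\end{lemma}

\begin{proof}
Extra observations can only help a test. So reveal all the $X_t$, and append
one more step whose shift makes $\sum_t\|h_t\|^2=\mu^2$ exactly. Put
$\Lambda=\sum_th_t^\top X_t$. For real $c$, the process with shifts $ch_t$ has
density $\exp(c\Lambda-c^2\mu^2/2)$ relative to $\Pp_0$. Each density has mean
one, so $\Lambda\sim N(0,\mu^2)$ under $\Pp_0$. The case $c=1$ then gives
$\Lambda\sim N(\mu^2,\mu^2)$ under $\Pp_1$. By the Neyman--Pearson lemma, optimal
tests in both directions threshold $\Lambda/\mu$, whose laws are $N(0,1)$ and
$N(\mu,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cert} and Corollary~\ref{c:com}]
Let $X_0$ be the random seed of the policy. Construct the sets $S_t$ and the
releases $Y_t=\hb_{S_t}+Z_t$ recursively as functions of $X_0,X_1,\dots$. Take
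\[
h_t=e_{S_t}/\tau_t\quad\text{for IND},\qquad
h_t=(e_{S_t}-e_{S_{t-1}})/\sigma_t\quad\text{for RW},
\]
and $h_t=0$ after stopping. Under $\Pp_0$ this is the retraining transcript.
Under $\Pp_1$ the vectors $X_t-h_t$ are fresh standard normal vectors, and the
shifts add exactly $e_{S_t}$ to $Y_t$. So it is the unlearning transcript.
Theorem~\ref{t:bounds} and \eqref{eq:budget} give $\sum\|h_t\|^2\le\mu^2$, and
Lemma~\ref{l:shift} proves the theorem.

Summing \eqref{eq:teleset} along a path gives
$\sqrt{D^\set}\le\max_{|S|\le M}\Psi(S)\le(1+\eta)\alpha W^2$. Since also
$D^\set\le D^\cnt$, we get $D^\set\le D^\com\le D^\cnt$. The computable
variances therefore lie between the set-based and count-based ones. In
particular, they satisfy \eqref{eq:budget} for the set-based bounds, so the
preceding paragraph applies. Summing them gives the formula for $V_\rw^\com$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:variance}}\label{pf:variance}

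\begin{proof}
\textit{Telescoping.} The sets on a path have distinct sizes, and a singleton
path of length $M$ visits every size. This gives $R^\cnt$. Summing
\eqref{eq:telecnt} along paths gives the rest of \eqref{eq:count}. In
\eqref{eq:chain}, the second inequality holds because a path has at most $M$
steps. The third follows by summing \eqref{eq:teleset} along a path through a
set attaining $r_*$. The last two follow from Corollary~\ref{c:com} and the
definition of $D^\com$. Only the first remains.

\textit{One large gradient sum.} Split the $M$ records that define $W$ into two
groups of size at most $\lceil M/2\rceil$. For each group, coordinate $j$, and
sign, consider the set $S$ of records in the group whose $j$th gradient
coordinate $g_{ij}$ has that sign. Then $\|g_S\|\ge\sum_{i\in S}|g_{ij}|$. These
$4p$ lower bounds add up to the total $\ell_1$ norm of the $M$ gradients, which
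is at least $W$. Hence some $S$ satisfies
\[
|S|\le\lceil M/2\rceil,\qquad \|g_S\|\ge W/(4p).
\]

\textit{Two paths.} List any $\lfloor M/2\rfloor$ records outside $S$, and let
$N_t$ consist of the first $t$ of them. Since $g_{S\cup N_t}-g_{N_t}=g_S$, one of
these two gradient sums has norm at least $W/(8p)$ for each $t$. Each of the
chains $(N_t)$ and $(S\cup N_t)$ lies on a deletion path. By \eqref{eq:rg},
\[
2R^\set\ge\sum_{t=0}^{\lfloor M/2\rfloor}
\{r^\set(N_t)^2+r^\set(S\cup N_t)^2\}
\ge\frac M2\cdot\frac{\alpha^2}{\omega^2}\Bigl(\frac W{8p}\Bigr)^4 .
\]
This is the first inequality in \eqref{eq:chain}.

\textit{The ratios.} The sum $\sum_{m\le M}(m/M)^4$ lies in $[M/5,M]$ and is
asymptotic to $M/5$ as $M\to\infty$. So \eqref{eq:count} gives
$D^\cnt/R^\cnt=\Theta(M^{-1})$ and Corollary~\ref{c:single}. By
\eqref{eq:chain}, the quantities $R^\set/M$, $r_*^2$, $D^\set$, and $D^\com$
agree up to the bounded deterministic factor $\{128p^2\omega(1+\eta)\}^2$. This
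gives the other two orders and Remark~\ref{r:single}. The inequality
$V_\rw^\com\le V_\rw^\cnt$ follows from Corollary~\ref{c:com}.
\end{proof}

Every chain of sets of size at most $M$ lies on a path in $\cC_1$. The same proof
therefore gives \eqref{eq:count} and \eqref{eq:chain} when the maxima are taken
over $\cC_1$, as they are from now on.

\subsection{Proof of Theorem~\ref{t:cov}}

\begin{proof}
A policy that follows a fixed path produces two Gaussian laws with covariance
$\Sigma$ and mean gap $u=u_\zeta(P)$. Their testing problem is that of $N(0,1)$
against $N(\sqrt{u^\top\Sigma^{-1}u},1)$, so \eqref{eq:feasible} is necessary.

Conversely, continue any stopped path to length $M$, which only reveals more.
Write $\Sigma=JJ^\top$ with $J$ lower triangular. Repeat the proof of
Theorem~\ref{t:cert} with $Z=JX$ and $h=J^{-1}u_\zeta(P)$, where $P$ is the
realized path. The block $h_t$ depends only on $S_1,\dots,S_t$, and
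$\|h\|^2\le\mu^2$ by \eqref{eq:feasible}. So Lemma~\ref{l:shift} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{p:cov}}

\begin{proof}
By \eqref{eq:count} and \eqref{eq:chain}, $R^a$ and $D^a$ vanish together, in
which case all the values are zero. Assume that they are positive. Fix a unit
vector $\xi\in\R^p$. For a feasible $\Sigma$, let
$V=\max_t\lambda_{\max}(\Sigma_{tt})$, and let $\Omega$ be the covariance of
$(\xi^\top Z_t)_{t\le M}$, so that $\Omega_{tt}\le V$. If $\phi$ is real valued
and $\phi\xi\in\cU$, then \eqref{eq:feasible} and Cauchy--Schwarz give
\begin{equation}\label{eq:test}
\Bigl\{\sum_tz_t\phi(S_t)\Bigr\}^2\le\mu^2z^\top\Omega z
\qquad(z\in\R^M,\ P\in\cC_1).
\end{equation}

\textit{Residual bounds.} IND is feasible for $\cU_0$. For the lower bound, take
a path attaining $R^a$, independent random signs $\epsilon_t$,
$\phi(S)=\epsilon_{|S|}r(S)$, and $z_t=\phi(S_t)$. Averaging \eqref{eq:test}
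gives $(R^a)^2\le\mu^2VR^a$.

\textit{Increment bounds.} Taking $z$ to be a coordinate vector gives
$\mu^2V\ge\max_S\phi(S)^2$. By Lemma~\ref{l:tele}, the choice $\phi=r$ is
allowed in $\cU_0\cap\cU_\Delta$ for both types of bound. By \eqref{eq:count}
and \eqref{eq:chain}, it gives $V\ge V_\rw^\cnt/(1+\eta)^2$ in the count-based
case and $V\ge V_\rw^\set/C_*$ in the set-based case. For the count-based class
$\cU_\Delta$, the choice $\phi(S)=\sum_{j\le|S|}d^\cnt(j-1,j)$ gives
$V\ge D^\cnt/\mu^2$. Count-based RW has a fixed covariance, for which
$u^\top\Sigma^{-1}u=\sum_j\|\Delta_j\|^2/\sigma_j^2\le\mu^2$, where
$u=u_\zeta(P)$, $\zeta\in\cU_\Delta$, and $\Delta_j=\zeta(S_j)-\zeta(S_{j-1})$.
This proves (i) and the lower bound in (ii).

\textit{The logarithmic upper bound.} Let $f_0=1$ and
$f_k=\{1-1/(2k)\}f_{k-1}$ be the coefficients of $(1-x)^{-1/2}$. Induction gives
$f_k^2\le1/(k+1)$. The rows and columns of the lower triangular $M\times M$
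matrix $F=(f_{t-j})_{t\ge j}$ thus have squared norm at most $\nu=1+\log M$.
Since $F^2$ is the lower triangular matrix of ones,
$(F^{-1}\otimes I_p)u=\sum_jF_j\otimes\Delta_j$, where $F_j$ is the $j$th column
of $F$. For $\zeta\in\cU_\Delta$, this vector has norm at most
$\sqrt{\nu D^\set}$. So $\Sigma=(\nu D^\set/\mu^2)FF^\top\otimes I_p$ is
feasible, and it has $V\le\nu^2V_\rw^\set$.

\textit{A dominant gradient.} Suppose that $\|g_1\|/W\to1$. If $1\notin A$ and
$|A|<M$, then $\|g_A\|\le W-\|g_1\|=o(W)$. For large $n$, \eqref{eq:rg} gives
\[
r^\set(A\cup\{1\})-r^\set(A)\ge\gamma:=\alpha W^2/(2\omega)
\]
for all such $A$. By \eqref{eq:teleset}, the choice
$\phi(S)=\gamma\mathbf 1\{1\in S\}$ is therefore allowed in
$\cU_0\cap\cU_\Delta$.

Let $Q$ be the $M\times M$ matrix with zero diagonal and entries
$Q_{tj}=1/(t-j)$ elsewhere. Hilbert's inequality states that $\|Q\|\le\pi$
\citep{hardy}. Indeed, $Q$ is a Toeplitz matrix with symbol $i(\pi-x)$ on
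$(0,2\pi)$. Apply \eqref{eq:test} to a path that deletes record~1 at time $j$,
with $z$ the $j$th column of $Q$, and sum over $j$:
\[
\gamma^2\sum_{j=1}^M\Bigl(\sum_{l=1}^{M-j}\frac1l\Bigr)^2
\le\mu^2\tr(Q^\top\Omega Q)\le\mu^2\pi^2MV .
\]
The left side is asymptotic to $\gamma^2M\log^2M$, and
$\gamma\ge\sqrt{D^\set}/\{2\omega(1+\eta)\}$ by \eqref{eq:chain}. Thus $V$ is at
least a constant multiple of $V_\rw^\set\log^2M$, matching the upper bound.

\textit{Existence.} Take $p=1$, $\ell(y,z)=\log\cosh(z-y)$, and
$\mathcal P(\beta)=\beta^2$. Let $x$ and $y$ be independent and uniform on
$\{-1,1\}$ and $\{-1,0,1\}$. The assumptions hold with $s=1$, $\beta_0=0$,
$\cN=[-1,1]$, and $c_0=\cosh^{-2}(2)$. The loss is not quadratic, so $\alpha>0$.
Let $D_n$ have all $x_i=1$, $y_1=1$, and $y_i=0$ for $i\ge2$. Its records lie in
the finite support of the model. The three averages in \eqref{eq:event} tend to
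the least possible value of $K_i$, to $1$, and to $0$. Hence $D_n\in\cH_n$ for
large $n$. Since $L_\varnothing'(0)<0$, we have $\hb>0$, so
$g_2=\dots=g_n=\tanh\hb>0$. The first-order condition gives
$|g_1|=2\lambda\hb+(n-1)g_2$. Therefore
$0<|g_1|\le W\le\{1+M/(n-1)\}|g_1|$, and $|g_1|/W\to1$.
\end{proof}

\end{document}
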